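\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Es}{\mathsf{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\T}{\top}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\RE}{\mathrm{RE}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\dto}{\overset{\mathcal D}{\longrightarrow}}

\title{The Mahalanobis kernel for binary traits:\\
Efficient heritability estimation with Gaussian genotypes\\ in cohort and case-control studies}
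\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For quantitative traits, maximum likelihood with a Mahalanobis genetic relationship matrix estimates heritability without assumptions on the genetic effects. Ma and Dicker (2019) proposed extending this theory to binary traits, where the likelihood is a high-dimensional integral with no closed form. We carry out the extension and find the best possible asymptotic variance. We assume a probit or logistic model, heritability bounded away from 0 and 1, Gaussian genotypes with known mean and covariance, and a number of SNPs proportional to the sample size. We cover cohort studies, and case-control studies with known prevalence in which the rarer outcome is not undersampled or there are at least as many SNPs as subjects. We prove that the likelihood of the phenotypes and the Mahalanobis matrix is locally asymptotically normal, and we give its Fisher information explicitly. For arbitrary fixed effects, its maximizer is asymptotically normal and asymptotically minimax among all estimators. A polynomial-time estimator has the same limit law. In cohort studies, so does the ordinary generalized linear mixed model maximum likelihood estimator with the Mahalanobis kernel.
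\end{abstract}

\section{Introduction}

The heritability of a disease is usually defined through an unobserved liability: a subject is affected when the liability crosses a threshold, and heritability is the genetic share of its variance \citep{DL50}. Estimating this quantity from a genome-wide association study (GWAS) is harder than the corresponding problem for quantitative traits, for two reasons. First, the mixed-model likelihood is an integral whose dimension grows with the study. When the number of SNPs $m$ is comparable to the sample size $n$, the effects cannot be estimated consistently, and the usual justification of Laplace's approximation is lost. Second, cases are usually oversampled, and likelihood methods that neglect this are biased \citep{GLR14,WKGR19}. The standard remedy is a moment method, PCGC regression \citep{GLR14}. This leaves open whether exact likelihood inference is valid, and how accurately disease heritability can be estimated.

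For quantitative traits and Gaussian genotypes, \citet{MD19} showed that a genetic relationship matrix (GRM) built from the Mahalanobis kernel makes the mixed-model maximum likelihood estimator (MLE) consistent and asymptotically normal for any fixed effects and any known linkage disequilibrium (LD). They closed by proposing an extension to binary traits, through the liability model or a generalized linear model.

This paper gives that extension for both models, together with an optimality theory. We keep their Gaussian genotypes with known mean and LD, and let $m/n\to\gamma\in(0,\infty)$. Heritability is bounded away from 0 and 1. Case-control studies need a known prevalence and a mild design condition, Assumption A(iii) below. In this setting we prove the following.
\begin{itemize}
\item[(i)] The exact fixed-effects likelihood of the phenotypes and the Mahalanobis GRM is locally asymptotically normal. Its Fisher information is explicit, up to the root of one scalar equation.
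\item[(ii)] The MLE is asymptotically normal for every sequence of effect vectors. No estimator has a smaller asymptotic worst-case risk.
\item[(iii)] In a cohort, the usual probit or logistic mixed-model MLE with this GRM is asymptotically equivalent to it.
\item[(iv)] The optimal variance is attainable in polynomial time, from a slowly growing number of draws from one log-concave distribution.
\end{itemize}
The kernel also removes the ascertainment problem. With fixed effects, the probability of being a case depends on the effects only through the genetic variance. So when the prevalence is known, cohort and case-control studies have the same likelihood function, up to a constant.

Section \ref{sec:models} describes the models and likelihoods. The main results are in Section \ref{sec:main}, and Section \ref{sec:moments} compares them with moment methods. Limitations are discussed in Section \ref{sec:discussion}. Proofs are in the Appendix.

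\subsection{Related work}

The Mahalanobis GRM was proposed by \citet{MLS18} and \citet{MD19}. The use of orthogonal invariance to pass between fixed and random effects is due to \citet{DE16}. These papers treat the linear model.

For binary traits, \citet{LWGV11} transform a linear mixed model estimate to the liability scale. \citet{Bon16} proved consistency of the moment estimator of \citet{GLR14} under random effects when $m\asymp n$. \citet{WKGR19} approximate an ascertained mixed-model likelihood, and support their expectation propagation method by simulations and a heuristic argument. For fixed effects and random sampling, estimators of the signal strength appear in \citet{KV18}, \citet{SC19} and \citet{Yad21}. The closest result is that of \citet{CLM24}, whose moment estimators are $\sqrt n$-consistent and asymptotically normal. We know of no earlier efficiency bound for a binary trait in this regime, and no limit law for the exact MLE. Likelihood theory for crossed random effects \citep{Jia13,Jia25} and for high-dimensional latent variable models \citep{CX26} concerns designs with a growing number of observations per latent effect. Here that number is bounded.

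Our integrals are partition functions of perceptron type. Their leading exponential order, and related posterior limits, have been studied by \citet{ST03}, \citet{Tal11}, \citet{BKMMZ19}, \citet{BCPS21} and \citet{SS25}. Shcherbina and Tirozzi also studied fluctuations in the model with no signal. Lemma \ref{lem:cavity} is a version of the cavity argument used in this literature. Efficiency theory needs log-likelihood ratios to within $o_P(1)$ instead of $o_P(n)$, and most of our work goes into this step.

\section{Liability models for heritability estimation}\label{sec:models}

\subsection{Fixed-effects heritability for binary traits}

Let $\bz\sim\N(0,\Sigma)$ be a subject's $m$ normalized SNP values. The LD matrix $\Sigma$ is known and positive definite. The phenotype $y\in\{0,1\}$ satisfies
\begin{equation}\label{model}
\PP(y=1\mid \bz)=G(\mu+\bz^\T\bu),
\end{equation}
where $\bu\in\R^m$ is fixed and $G$ is the standard normal or the logistic distribution function. Equivalently, $y=1$ when the liability $\mu+\bz^\T\bu+e$ is positive, where $e\sim G$ has variance $\sigma_e^2=1$ or $\pi^2/3$. The genetic variance and the liability-scale heritability are
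\[
\eta=\bu^\T\Sigma\bu,\qquad h^2=\frac{\eta}{\eta+\sigma_e^2}.
\]
Write $\theta=(\mu,\eta)$, $G_1=G$, $G_0=1-G$ and $\psi_y=\log G_y$. The symbol $\zeta$ always denotes an independent standard normal variable. The outcome probabilities are $p_y(\theta)=\E\, G_y(\mu+\sqrt\eta\,\zeta)$, and $p=p_1$ is the prevalence.

\subsection{Sampling designs}

In a \emph{cohort study}, $(y_i,\bz_i)$, $i\le n$, are independent draws from the population. The parameter set $\Theta$ is a compact rectangle in $\R\times(0,\infty)$ with nonempty interior.

In a \emph{case-control study}, the $y_i$ are fixed, and the $\bz_i$ are drawn independently from the law of $\bz$ given $y=y_i$. The prevalence is known. Since $\partial_\mu p>0$, it determines $\mu$ as a smooth function of $\eta$. The set $\Theta$ is this curve, with $\eta$ in a compact subinterval of $(0,\infty)$. Its tangent vector is $d=(-\partial_\eta p/\partial_\mu p,\,1)^\T$.

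\medskip\noindent{\bf Assumption A.}
\begin{itemize}
\item[(i)] $n\to\infty$ and $m/n\to\gamma\in(0,\infty)$.
\item[(ii)] The true parameter $\theta_n\in\Theta$ converges to a point $\theta_0=(\mu_0,\eta_0)$ in the interior of the rectangle or curve $\Theta$. Otherwise $\Sigma$ and $\bu$ vary arbitrarily with $n$.
\item[(iii)] In a case-control study, the fraction of cases converges to $P\in(0,1)$, and either $(P-p)(\frac12-p)\ge0$ or $\gamma\ge1$.
\end{itemize}
The first alternative in (iii) says that the rarer outcome is not undersampled. In a cohort study we set $P=p(\theta_0)$, so that it holds automatically. We write $P_1=P$ and $P_0=1-P$.

\subsection{Two Mahalanobis likelihoods}

Let $x_i=\Sigma^{-1/2}\bz_i$, $X=(x_1,\dots,x_n)^\T$ and $\beta=\Sigma^{1/2}\bu$, so that $\|\beta\|^2=\eta$. The Mahalanobis GRM is $K=XX^\T/m$. Define
\begin{align}
L_n(\theta)&=\E_b\prod_{i=1}^nG_{y_i}(\mu+x_i^\T b), && b\text{ uniform on }\{\|b\|^2=\eta\},\label{LFE}\\
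L^{\RE}_n(\theta)&=\E_b\prod_{i=1}^nG_{y_i}(\mu+x_i^\T b), && b\sim\N(0,\eta I/m).\label{LRE}
\end{align}
The second is the usual mixed-model likelihood, in which the vector of genetic values has law $\N(0,\eta K)$. Both depend on the data only through $(\by,K)$.

By rotation invariance, the law of $(\by,K)$ depends on $(\mu,\bu,\Sigma)$ only through $\theta$. It is therefore unchanged when the direction of $\beta$ is drawn uniformly at random. Let $\bar\PP_\theta$ be the law of $(\by,X)$ in this mixture. Relative to standard Gaussian $X$, its density is $L_n(\theta)$ in a cohort study and $L_n(\theta)/\prod_ip_{y_i}(\theta)$ in a case-control study. In the latter case the denominator is constant on $\Theta$. Hence $L_n$ is the exact fixed-effects likelihood of $(\by,K)$ in both designs.

The \emph{Mahalanobis MLE} $\hat\theta=(\hat\mu,\hat\eta)$ is a maximizer of $L_n$ over $\Theta$, and $\hat h^2=\hat\eta/(\hat\eta+\sigma_e^2)$. Likewise, $\hat\theta^{\RE}$ maximizes $L_n^{\RE}$ over $\Theta$.

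\section{Likelihood theory for the Mahalanobis kernel}\label{sec:main}

\subsection{The information matrix}

The information is expressed through a model for one subject, who has a polygenic score $W$ of variance $q\in[0,\eta)$ and a remaining genetic variance $V=\eta-q$. Put
\[
\Psi_y(w,V)=\log\E\, G_y(w+\sqrt V\zeta).
\]
In the probit model, $\Psi_y(w,V)=\psi_y(w/\sqrt{1+V})$. Let $\Es$ denote expectation for the following pair $(Y,W)$: $Y=y$ with probability $P_y$, and given $Y=y$, the variable $W$ has density $e^{\Psi_y(w,V)}/p_y(\theta)$ with respect to $\N(\mu,q)$. Evaluate
\[
g=\partial_w\Psi,\qquad g'=\partial_w^2\Psi,\qquad \dot g=\partial_V\partial_w\Psi,\qquad \xi=(\partial_w\Psi,\ \partial_V\Psi)^\T
\]
at $(Y,W,V)$. Choose $q$ to solve
\begin{equation}\label{fp}
\Es g^2=\frac{\gamma q}{\eta V}.
\end{equation}
With $e_2=(0,1)^\T$, define
\begin{gather}
\alpha=\begin{pmatrix}\Es[gg']\\ \Es[g\dot g]+\Es[g^2]/V\end{pmatrix},\qquad
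\kappa=\frac{\gamma}{V^2}-\Es[g'^2]+\Es\Big[g^2\Big(g'+\frac1V\Big)\Big],\nonumber\\
\I=\Es[\xi\xi^\T]+\frac{\alpha\alpha^\T}{\kappa}-\frac{(\Es g^2)^2}{2\gamma}\,e_2e_2^\T.\label{info}
\end{gather}
We also need the following functions. They are always differentiated with $P$ and $\gamma$ held fixed.
\[
A(\theta)=\sum_yP_y\log p_y(\theta),\qquad \lambda(\theta)=\frac\gamma\eta+2\,\partial_\eta A(\theta).
\]

\begin{lemma}\label{lem:fp}
Assumption A implies $\lambda(\theta_0)>0$. On the set of $(\theta,\gamma,P)$ where $\lambda(\theta)>0$, equation \eqref{fp} has exactly one root in $[0,\eta)$, we have $\kappa>0$, and $\I$ is continuous.
\end{lemma}

\subsection{Estimating $h^2$}

Evaluate $\I$ and $d$ at $\theta_0$. Set
\[
\Gamma=\begin{cases}\I^{-1}&\text{(cohort)},\\ dd^\T/(d^\T\I d)&\text{(case-control)},\end{cases}
\qquad\quad \sigma^2_{\rm eff}=\frac{\sigma_e^4\,\Gamma_{22}}{(\eta_0+\sigma_e^2)^4}.
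\]
The last assertion of the next theorem shows that $\Gamma$ is well defined.

\begin{theorem}\label{thm:lan}
Under Assumption A there are random vectors $\Delta_n$ with the following property. Whenever $\theta_n'\in\Theta$ and $\sqrt n(\theta_n'-\theta_n)\to t$,
\[
\log\frac{L_n(\theta'_n)}{L_n(\theta_n)}=t^\T\Delta_n-\frac12t^\T\I t+o_P(1),\qquad t^\T\Delta_n\dto\N(0,t^\T\I t).
\]
Moreover, $t^\T\I t>0$ for every such $t\ne0$.
\end{theorem}

\begin{theorem}\label{thm:mle}
Suppose that Assumption A holds.
\begin{itemize}
\item[(a)] We have $\sqrt n(\hat\theta-\theta_n)=\Gamma\Delta_n+o_P(1)$. In particular,
\[
\sqrt n(\hat h^2-h^2)\dto\N(0,\sigma^2_{\rm eff}).
\]
\item[(b)] Fix any sequence of LD matrices. Let $\tilde h^2$ be any estimator based on the full data. Let $w\ge0$ be continuous, even, and nondecreasing on $[0,\infty)$. Then
\[
\lim_{R\to\infty}\liminf_{n\to\infty}\ \sup_{(\mu,\bu):\ \theta\in\Theta,\ |\theta-\theta_0|\le R/\sqrt n}\E\, w\big(\sqrt n(\tilde h^2-h^2)\big)\ \ge\ \E\,w(\sigma_{\rm eff}\zeta).
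\]
If $w$ is also bounded, equality holds for $\hat h^2$.
\end{itemize}
\end{theorem}

The limit in (a) does not depend on the number of causal variants, their locations, or their relation to LD. Part (b) covers all estimators, including those that use the genotypes in other ways than through $K$.

\subsection{Fixed vs.\ random effects}

\begin{theorem}\label{thm:re}
In a cohort study satisfying Assumption A,
\[
\hat\theta^{\RE}-\hat\theta=o_P(n^{-1/2}).
\]
If instead $\mu=\mu_0$ and the effects are random, with $\bu\sim\N(0,\eta_0\Sigma^{-1}/m)$, then
\[
\sqrt n(\hat\theta^{\RE}-\theta_0)\dto\N\Big(0,\ \I^{-1}+\frac{2\eta_0^2}{\gamma}e_2e_2^\T\Big).
\]
\end{theorem}

So in a cohort, the probit or logistic mixed model with the Mahalanobis GRM is efficient for fixed-effects heritability, however badly its Gaussian prior describes the effects. The extra variance under random effects is that of the realized $\bu^\T\Sigma\bu$ around $\eta_0$.

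\subsection{An efficient estimator in polynomial time}

For $\omega=(\mu,\lambda)$ with $\lambda>0$, let $\nu_\omega$ be the probability measure on $\R^m$ with density proportional to $e^{-nU(b)}$, where
\begin{equation}\label{gibbs}
U(b)=\frac\lambda2\|b\|^2-\frac1n\sum_{i=1}^n\psi_{y_i}(\mu+x_i^\T b).
\end{equation}
Put
\begin{equation}\label{Q}
Q=\sum_yP_y\frac{\nabla^2p_y}{p_y}-\frac{\gamma}{2\eta^2}e_2e_2^\T-\I.
\end{equation}
Let $\tilde\theta=(\tilde\mu,\tilde\eta)\in\Theta$ be a $\sqrt n$-consistent estimator. A moment estimator of this kind is given after Lemma \ref{lem:test}. Evaluate $A$, $\lambda(\cdot)$, $\Gamma$ and $Q$ at $\tilde\theta$, with $m/n$ and the observed case fraction in place of $\gamma$ and $P$. Draw $b^1,\dots,b^N$ independently from $\nu_{(\tilde\mu,\lambda(\tilde\theta))}$, and set
\begin{equation}\label{onestep}
\check\theta=\tilde\theta+\frac\Gamma N\sum_{k=1}^N\left\{\begin{pmatrix}n^{-1}\sum_i\psi'_{y_i}(\tilde\mu+x_i^\T b^k)\\ \partial_\eta A\end{pmatrix}+\big(\tilde\eta-\|b^k\|^2\big)\,Qe_2\right\}.
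\end{equation}
This is defined with probability tending to one.

\begin{prop}\label{prop:onestep}
If Assumption A holds and $N\to\infty$, however slowly, then $\check\theta-\hat\theta=o_P(n^{-1/2})$.
\end{prop}

It suffices to make each draw with total variation error $o(1/N)$. The potential $U$ is strongly convex with condition number $O_P(1)$. For such a target, the Langevin algorithm reaches total variation error $\epsilon$ in a number of steps polynomial in $m$ and $1/\epsilon$ \citep{Dal17}. Taking $N=\lceil\log n\rceil$ gives an efficient estimator in polynomial time.

\subsection{$C$-heritability}

For an $m\times k$ matrix $C$ of rank $k$, let $\eta_C=\bu^\T\Sigma C(C^\T\Sigma C)^{-1}C^\T\Sigma\bu$. In the probit model, $h_C^2=\eta_C/(1+\eta)$ is the liability-scale version of the $C$-heritability of \citet{MD19}. Partitioned heritability is the case where $C$ selects coordinates. Given $C^\T\bz$, the liability is Gaussian with variance $1+\eta-\eta_C$. Hence $(y,C^\T\bz)$ again follows a probit model \eqref{model}, with $k$ SNPs, the same prevalence, and heritability $h^2_C$. If this reduced model satisfies Assumption A, then Theorem \ref{thm:mle} and Proposition \ref{prop:onestep} apply to $h_C^2$. Optimality is then among estimators based on the pairs $(y_i,C^\T\bz_i)$.

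\section{Comparison with moment methods}\label{sec:moments}

Moment methods can be arbitrarily inefficient. Consider a probit cohort with $\mu=0$. Given that $p=1/2$, the Mahalanobis version of the PCGC moment estimator is
\[
\hat h^2_{\rm M}=\frac{\pi m}{2n(n-1)}\sum_{i\ne j}(2y_i-1)(2y_j-1)K_{ij}.
\]

\begin{prop}\label{prop:moment}
In this setting, under Assumption A, $\hat h^2_{\rm M}$ is unbiased and
\[
n\Var(\hat h_{\rm M}^2)\to2\pi h^2-4h^4+\pi^2\gamma/2.
\]
On the other hand, $\lim_{\gamma\to0}\sigma^2_{\rm eff}$ is of order $(1-h^2)^{3/2}$ as $h^2\to1$. So the ratio of the first variance to $\sigma^2_{\rm eff}$ is unbounded over $(\gamma,h^2)$.
\end{prop}

The proof shows that $\I_{22}$ tends, as $\gamma\to0$, to the classical information for a known effect direction. The linear model with unit noise variance gives a second check on \eqref{info}, although our theorems do not cover it. For $\gamma=1$ and $\eta=2$, the formulas give $q=V=1$ and $\I_{22}=1/16$, so the variance in Theorem \ref{thm:re} would be $16+8=24$. The linear mixed model information is $\frac12\int x^2(1+2x)^{-2}\,dF(x)$, with $F$ the Marchenko--Pastur law, and this equals $1/24$.

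\section{Discussion}\label{sec:discussion}

For the models studied here, the Mahalanobis kernel reduces a problem with $m$ unknown effects to a regular experiment with one or two parameters. Formula \eqref{info} gives the attainable standard error in terms of the prevalence, the case fraction, the heritability and $m/n$. By Lemma \ref{lem:fp}, its plug-in value gives asymptotically valid confidence intervals.

The results have limits. Real genotypes are discrete, and we do not prove that the conclusions extend to them. The genotype means and the LD matrix are taken as known. In a case-control study the known means are themselves informative, so the bound need not be attainable when they must be estimated from the sample. We do not treat covariates, the boundary value $h^2=0$, or designs that violate Assumption A(iii). All statements are asymptotic, and we report no simulations.

\appendix
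\section*{Appendix}

The plan is as follows. Define
\[
F_n(\omega)=\frac1n\log\int e^{-nU(b)}\,db .
\]
Lemmas \ref{lem:pot} and \ref{lem:cavity} determine $\nabla F_n$ up to an error $n^{-c}$. This identifies averages of $\nabla^2F_n$ over distances $n^{-c/2}$. Lemma \ref{lem:equi} shows that $\nabla^2F_n$ is nearly constant over such distances, so $\nabla^2 F_n$ itself converges. We then recover $L_n$ from $F_n$ by inverting a Laplace transform in $\|b\|^2$.

\subsection*{Preliminaries}

Through Lemma \ref{lem:hess} we condition on $\by$ and assume that the case fraction converges. We write $\gamma$, $P$ and $(\mu_*,\eta)$ for $m/n$, the case fraction and $\theta_n$. Deterministic quantities are evaluated at these values; by continuity they converge to their values at the limit. Put $\lambda_*=\lambda(\theta_n)$ and $\omega_*=(\mu_*,\lambda_*)$. The rows $x_i$ are independent, and $x_i$ has density $G_{y_i}(\mu_*+x^\T\beta)/p_{y_i}$ with respect to $\N(0,I)$. The letters $c,C$ now denote positive constants that do not depend on $n$.

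The functions $\psi_y$ are nonpositive and concave, and each derivative of order at least two is bounded. Indeed, up to signs and an additive constant, these derivatives are cumulants of a Bernoulli variable (logistic) or of a unit-variance normal variable truncated to a half-line (probit). These properties hold uniformly for the links
\[
G^\tau(t)=G\big(\mu_*+\tau(t-\mu_*)\big),\qquad 0\le\tau\le1.
\]
We prove Lemmas \ref{lem:fp}--\ref{lem:cavity} for all these links, where $G^\tau$ both generates the data and defines $U$.

Call a law with density $e^{-\phi}$ \emph{$a$-log-concave} if $\nabla^2\phi\succeq aI$. Such a law satisfies the Poincar\'e inequality $\Var f\le a^{-1}\E\|\nabla f\|^2$. For given $(y,w,V)$, the \emph{tilted law} has density proportional to $G_y(t)e^{-(t-w)^2/(2V)}$. It is $V^{-1}$-log-concave, and differentiation gives
\begin{equation}\label{tilt}
\E\psi_y'(t)=g,\qquad \E t=w+Vg,\qquad \Cov(t,\psi_y'(t))=Vg',\qquad \Var\,t=V+V^2g'.
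\end{equation}
Hence $-1/V<g'\le0$. Also $g'=\E\psi_y''+\Var\,\psi_y'\ge-C$. The heat equation gives $\partial_V\Psi=(g'+g^2)/2$.

Every partial derivative of $\Psi_y$ grows at most polynomially in $w$, uniformly for bounded $V\ge0$. Indeed, each is a polynomial in tilted means of the ratios $G_y^{(k)}/G_y$. These ratios grow polynomially, and the tilted law has its mode within $O(1+|w|)$ of the origin.

Since $p_y(\theta)=\E\exp\Psi_y(\mu+\sqrt q\,\zeta,\eta-q)$ for every $q$, we have $\nabla\log p_y=\Es[\xi\mid Y=y]$ and
\begin{equation}\label{dA}
\nabla A=\Es\xi,\qquad \nabla^2A=\Es\nabla^2\Psi+\Es\,\Cov(\xi\mid Y).
\end{equation}
Define
\[
\I_c=\I-\sum_yP_y\frac{\nabla p_y\nabla p_y^\T}{p_y^2},\qquad B=\nabla^2\Big(A+\frac\gamma2\log\eta\Big).
\]
Thus $\I_c$ is \eqref{info} with $\Es\,\Cov(\xi\mid Y)$ in place of $\Es[\xi\xi^\T]$, and \eqref{Q} says that $Q=B-\I_c$.

\subsection*{The limiting potential}

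Let $(Y,s)$ have the law of $(y_i,x_i^\T\beta)$ for a uniformly chosen $i$. Consider the convex set of $\bq=(r,q,\rho)$ with $r^2/\eta\le q<\rho$. On it, put
\[
a=r/\eta,\qquad v=q-r^2/\eta,\qquad V=\rho-q,\qquad W=\mu+as+\sqrt v\,\zeta,
\]
and define
\begin{equation}\label{pot}
\F(\bq;\mu,\lambda)=\E\Psi_Y(W,V)+\frac\gamma2\Big(\log V+\frac vV\Big)-\frac{\lambda\rho}2 .
\end{equation}

\begin{lemma}\label{lem:pot}
Suppose that $\lambda_*>0$. Let $q$ solve \eqref{fp} and put $\bq_*=(q,q,\eta)$. At $(\bq_*;\omega_*)$, the gradient $\nabla_\bq\F$ vanishes and $\nabla^2_\bq\F$ is nonsingular. In the Hessian of $\F$ with respect to $(\mu,\rho,r,q)$, the $(r,q)$ block is nonsingular and its Schur complement is $Q$. Finally, $Q_{22}<0$.
\end{lemma}

\noindent{\bf Proof of Lemmas \ref{lem:fp} and \ref{lem:pot}.}

\emph{Step 1: positivity of $\lambda$.} Work at the limiting parameters, with any link $G^\tau$. Differentiating the normal density in $\eta$ gives $\eta\lambda=\gamma-1+\E s^2/\eta$. This is positive if $\gamma\ge1$. For the other alternative in A(iii), put $p^\tau=p(\mu_0,\tau^2\eta)$. The heat equation gives
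\[
\lambda=\frac\gamma\eta+\frac{P-p^\tau}{p^\tau(1-p^\tau)}\,\tau^2\,\E G''(\mu_0+\tau\sqrt\eta\,\zeta).
\]
The last expectation is the derivative at $\mu_0$ of a symmetric log-concave density. It vanishes if $\mu_0=0$. If $\mu_0<0$, it is nonnegative for every $\tau$, so $p^\tau$ is nondecreasing in $\tau$. In this case $p<1/2$, and therefore $p^\tau\le p\le P$. The case $\mu_0>0$ is symmetric. In all cases $\lambda\ge\gamma/\eta$. By compactness, $\lambda_*$ is bounded away from zero for large $n$, uniformly in $\tau$.

\emph{Step 2: derivatives.} Let $(s_0,s_1)$ be centered normal with variances $\eta,q$ and covariance $r$. Then
\[
\E f(Y,W,V)=\sum_y\frac{P_y}{p_y}\,\E\big[G_y(\mu_*+s_0)f(y,\mu+s_1,V)\big].
\]
By Gaussian integration by parts, $\partial_r$, $\partial_q$ and $\partial_\rho$ act on the integrand as
\begin{equation}\label{price}
\partial_{s_0}\partial_{s_1},\qquad \tfrac12\partial_{s_1}^2-\partial_V,\qquad \partial_V .
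\end{equation}
In particular, $\F$ is smooth up to the boundary $v=0$. The second operator sends $\Psi$ to $-g^2/2$, and sends $-g^2/2$ to $g^2g'-g'^2/2$.

Now take $\mu=\mu_*$ and $\bq=(q,q,\eta)$, for any $q\in[0,\eta)$. Then $s_0-s_1\sim\N(0,V)$ is independent of $s_1$. Integrating it out turns $\E$ into $\Es$, and turns $\partial_{s_0}$ and $\partial_{s_0}^2$ into the factors $g$ and $g'+g^2$. Put
\[
\phi(q)=\Es g^2-\frac{\gamma q}{\eta V},\qquad \kappa_0=\frac\gamma{V^2}-\Es g'^2,\qquad \kappa_1=\Es[g^2g']+\frac{\gamma q}{\eta V^2}.
\]
Using $v=qV/\eta$ and \eqref{dA}, we find
\begin{gather}
\F_r=\phi(q),\qquad \F_q=-\phi(q)/2,\qquad \F_\rho=(\lambda_*-\lambda)/2,\label{first}\\
\F_{rr}=\kappa_1-\kappa_0,\qquad \F_{rq}=-\kappa_1,\qquad \F_{qq}=\kappa_1+\kappa_0/2,\label{block}\\
\nabla_{(\mu,\rho)}\F_r=-\nabla_{(\mu,\rho)}\F_q=\Big(\Es[gg'],\ \Es[g\dot g]+\frac{\gamma q}{\eta V^2}\Big)^\T,\label{cross}\\
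\nabla^2_{(\mu,\rho)}\F=\Es\nabla^2\Psi+\Big(\frac{\gamma q^2}{2\eta^2V^2}-\frac\gamma{2\eta^2}\Big)e_2e_2^\T.\label{corner}
\end{gather}

\emph{Step 3: the root.} By \eqref{first} and \eqref{block}, $\phi'=\F_{rr}+\F_{rq}=-\kappa_0$. By \eqref{dA}, $\lambda_*=\gamma/\eta+\Es(g'+g^2)$. At a root of $\phi$ this becomes
\begin{equation}\label{lam}
\lambda_*=\gamma/V+\Es g'.
\end{equation}
Since $g'^2\le-g'/V$, we get $\kappa_0\ge\lambda_*/V>0$. So $\phi'<0$ at every root. Also $\phi(0)\ge0$, and $\phi(q)\to-\infty$ as $q\to\eta$ because $\Es g^2$ is bounded. Hence there is exactly one root. By uniqueness and compactness it depends continuously on the parameters. At the root, $\kappa_1=\Es[g^2(g'+1/V)]\ge0$ and $\kappa=\kappa_0+\kappa_1>0$. This proves Lemma \ref{lem:fp}.

\emph{Step 4: the Schur complement.} By \eqref{first}, $\bq_*$ is a critical point. The block $D$ in \eqref{block} has determinant $-\kappa_0\kappa/2<0$, and $(1,-1)D^{-1}(1,-1)^\T=1/\kappa$. At the root, the vector in \eqref{cross} is $\alpha$, and $\gamma q^2/(2\eta^2V^2)=(\Es g^2)^2/(2\gamma)$. The Schur complement is therefore \eqref{corner} minus $\alpha\alpha^\T/\kappa$. By \eqref{dA}, this is $B-\I_c=Q$.

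\emph{Step 5: the sign of $Q_{22}$.} We first show that under the tilted law, every polynomial $f$ satisfies
\begin{equation}\label{cfm}
\Var f\le V\big\{\E f'^2-\tfrac12\Var f'\big\}.
\end{equation}
The argument is that of \citet{CFM04}. Write the density as $e^{-\varphi}$, and let $\chi$ be the polynomially growing solution of $\varphi'\chi-\chi'=f-\E f$. Integration by parts and the Poincar\'e inequality give
\[
\Var f=\E[f'\chi],\qquad \Var f=\E\chi'^2+\E[\varphi''\chi^2]\ge V^{-1}\{2\Var\chi+(\E\chi)^2\}.
\]
Subtracting the second relation from twice the first,
\[
\Var f\le\Big\{2\,\E f'\,\E\chi-\frac{(\E\chi)^2}V\Big\}+\Big\{2\Cov(f',\chi)-\frac{2\Var\chi}V\Big\}\le V(\E f')^2+\frac V2\Var f'.
\]
This is \eqref{cfm}.

Now move from $\bq_*$ along the curve
\[
\epsilon\mapsto\big(a+\epsilon k_1,\ (1+\epsilon k_2)^2v,\ (1+\epsilon k_2)V\big)
\]
in the coordinates $(a,v,V)$. Then $W$ moves linearly, with velocity $k=k_1s+k_2\sqrt v\,\zeta$. Put $f(t)=\{k(t-W)+k_2(t-W)^2/2\}/V$. For fixed $(Y,s,\zeta)$, the second derivative of $\Psi_Y(W,V)$ at $\epsilon=0$ is
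\[
\Var f-V\E f'^2+\frac{k_2^2}2\ \le\ \frac{k_2^2}2\Big(1-\frac{\Var\, t}V\Big)=-\frac{k_2^2}{2}Vg',
\]
where moments refer to the tilted law. Along the curve $v/V$ is linear in $\epsilon$, and $\rho=a^2\eta+v+V$. So the second derivative of $\F$ is at most
\[
-\frac{k_2^2}2(V\Es g'+\gamma)-\lambda_*(k_1^2\eta+k_2^2v)=-\lambda_*\Big(k_1^2\eta+k_2^2v+\frac{k_2^2V}2\Big),
\]
by \eqref{lam}. Since $\bq_*$ is critical, $\nabla_\bq^2\F$ is negative definite on a plane. Its block $D$ has one positive and one negative eigenvalue. By additivity of inertia, the Schur complement $Q_{22}$ is negative, and $\nabla^2_\bq\F$ is nonsingular. \hfill$\Box$

\subsection*{The gradient of $F_n$}

Write $\av\cdot$ for averages under $\nu_\omega$, and $\psi_i$ for $\psi_{y_i}(\mu+x_i^\T b)$. Then $\nabla F_n=(\av{f_1},\av{f_2})^\T$, where
\[
f_1(b)=\frac1n\sum_i\psi_i',\qquad f_2(b)=-\frac12\|b\|^2 .
\]
Put $\bq_n=(\beta^\T\av b,\ \|\av b\|^2,\ \av{\|b\|^2})$ and $\bar\bq=\bar\bq(\omega)=\E\bq_n$.

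\begin{lemma}\label{lem:cavity}
Let $\omega$ range over a compact subset of $\R\times(0,\infty)$. There is $c\in(0,1/2)$ such that the following hold uniformly in $\omega$ and $\tau$. The function $\bar\bq$ is bounded and $C$-Lipschitz in $\omega$. The coordinates of $\nabla F_n(\omega)$ have variance $O(1/n)$. Moreover,
\[
\nabla_\bq\F(\bar\bq;\omega)=O(n^{-c}),\qquad \E\nabla F_n(\omega)=\nabla_\omega\F(\bar\bq;\omega)+O(n^{-c}).
\]
\end{lemma}

\noindent{\bf Proof.} Write $O_*(\delta)$ for a random variable whose $L^k$ norm is $O(\delta)$ for every $k$. Each row of $X$ is 1-log-concave, and its density with respect to $\N(0,I)$ is at most $C$. So the rows are sub-Gaussian. By the Gaussian tail bound for the operator norm, $\Lambda=1+\|X\|/\sqrt n$ satisfies $\Lambda=O_*(1)$ and $\PP(\Lambda>C)\le e^{-n}$.

\emph{Step 1: a coupling.} Fix a two-sided Brownian motion $\mathcal B$, independent of $X$. For a strongly convex $U$ with Lipschitz gradient, the equation
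\[
db_t=-\nabla U(b_t)\,dt+\sqrt{2/n}\,d\mathcal B_t
\]
has a stationary solution on $\R$, obtained by sending the starting time to $-\infty$. Its marginal density is proportional to $e^{-nU}$. Let $\tilde b$ be the solution for another such potential $\tilde U$. The noise cancels in $b-\tilde b$. So if $\nabla^2U\succeq\lambda I$, then
\begin{equation}\label{couple}
\|b_t-\tilde b_t\|\le\int_{-\infty}^te^{-\lambda(t-u)}\|\nabla U(\tilde b_u)-\nabla\tilde U(\tilde b_u)\|\,du .
\end{equation}
We apply this three times, with Minkowski's inequality.
\begin{itemize}
\item Taking $\tilde U=\lambda\|b\|^2/2$ gives $\av{\|b\|^k}^{1/k}\le C_k\Lambda^2$.
\item Changing $\omega$ to $\tilde\omega$ gives $\|b_0-\tilde b_0\|=O_*(|\omega-\tilde\omega|)$. Hence $\bar\bq$ is bounded and Lipschitz.
\item Let $U_i$ be $U$ without its $i$th summand, and let $\av\cdot_i$, $\bq_i$ and $b^i_t$ be the corresponding objects. They are independent of $x_i$, so $x_i^\T b_t^i=O_*(1)$. Taking $\tilde U=U_i$ gives $\|b_0-b_0^i\|=O_*(n^{-1/2})$. Hence $\av{|x_i^\T b|^k}=O_*(1)$ and $\bq_i-\bq_n=O_*(n^{-1/2})$.
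\end{itemize}

\emph{Step 2: concentration.} Let $f(b)$ be a function that does not involve $X$. Let $E$ be an $n\times m$ matrix of unit Frobenius norm. The derivative of $\av f$ with respect to $X$ in the direction $E$ is the $\nu_\omega$-covariance of $f$ with $\sum_i\psi_i'\,(Eb)_i$. The $b$-gradient of this sum has norm at most $C\sqrt n\Lambda(1+\|b\|)$. Since $\nu_\omega$ is $n\lambda$-log-concave, the covariance is at most $Cn^{-1/2}\Lambda^3\av{\|\nabla f\|^2}^{1/2}$. The same bound applies to $f_1$, whose explicit dependence on $X$ adds at most $Cn^{-1/2}\av{\|b\|}$. For $\|\av b\|^2$, use the chain rule and a linear $f$. So the $X$-gradients of $\bq_n$ and $\nabla F_n$ are $O_*(n^{-1/2})$. By the Poincar\'e inequality for $X$, their variances are $O(1/n)$.

\emph{Step 3: one projection is nearly Gaussian.} Write $\bq_i=(r_i,q_i,\rho_i)$, $V_i=\rho_i-q_i$ and $W_i=\mu+x_i^\T\av b_i$. The Poincar\'e inequality gives $V_i\le\gamma/\lambda$. Let $f$ and its first two derivatives grow polynomially, and put
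\[
D_f=\av{f(\mu+x_i^\T b)}_i-\E_\zeta f(W_i+\sqrt{V_i}\,\zeta).
\]
We claim that $\E D_f^2=O(n^{-1/2})$. By the density bound, we may take $x_i\sim\N(0,I)$. For a $2\times2$ covariance matrix $S$, let $\Phi(S)=\E f(\mu+\zeta_1)f(\mu+\zeta_2)$, where $(\zeta_1,\zeta_2)\sim\N(0,S)$. Let $b,b'$ be independent draws under $\av\cdot_i$. Expanding the square,
\[
\E_{x_i}D_f^2=\left\langle\Phi\begin{pmatrix}\|b\|^2&b^\T b'\\ b^\T b'&\|b'\|^2\end{pmatrix}-2\Phi\begin{pmatrix}\|b\|^2&b^\T\av b_i\\ b^\T\av b_i&\rho_i\end{pmatrix}+\Phi\begin{pmatrix}\rho_i&q_i\\q_i&\rho_i\end{pmatrix}\right\rangle_i .
\]
The first two matrices have the third as their mean. By the Poincar\'e inequality their entries have variance $O_*(1/n)$. By Gaussian integration by parts, $\Phi$ is locally Lipschitz with a polynomially growing constant. The claim follows.

Now
\[
\av{f(\mu+x_i^\T b)}=\frac{\av{(fG_{y_i})(\mu+x_i^\T b)}_i}{\av{G_{y_i}(\mu+x_i^\T b)}_i}.
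\]
This differs from the mean of $f$ under the tilted law at $(y_i,W_i,V_i)$ by at most
\[
e^{-\Psi_{y_i}(W_i,V_i)}\big(|D_{fG_{y_i}}|+|\av f|\,|D_{G_{y_i}}|\big).
\]
Jensen's inequality gives $-\Psi_{y_i}(W_i,V_i)\le C(1+W_i^2)$. Given the other rows, $W_i$ is sub-Gaussian, and $\|\av b_i\|\le C$ except with exponentially small probability. So the first factor is at most $n^{1/8}$, except with probability $O(n^{-c})$. Both means are $O_*(1)$. By H\"older's inequality their difference is $O(n^{-c})$ in $L^2$, after decreasing $c$.

\emph{Step 4: the stationarity equations.} Integration by parts gives $\av{\nabla U}=0$ and $\av{(b-\av b)^\T\nabla U}=\gamma$. With $\bq_n=(r_n,q_n,\rho_n)$, these imply
\[
\lambda r_n=\frac1n\sum_ix_i^\T\beta\,\av{\psi_i'},\qquad
\lambda q_n=\frac1n\sum_i\av{x_i^\T b}\av{\psi_i'},\qquad
\lambda(\rho_n-q_n)-\gamma=\frac1n\sum_i\Cov_{\nu_\omega}(x_i^\T b,\psi_i').
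\]
Take expectations and apply Step 3 and \eqref{tilt}. Given the other rows, $(x_i^\T\beta,W_i)$ has the law of $(s,W)$ given $Y=y_i$, at the point $\bq_i$. By Steps 1 and 2 and \eqref{price}, replacing $\bq_i$ by $\bar\bq$ costs $O(n^{-1/2})$. So at $\bar\bq$, up to errors $O(n^{-c})$,
\[
\lambda r=\E[sg],\qquad \lambda q=a\,\E[sg]+v\,\E g'+V\E g^2,\qquad V(\lambda-\E g')=\gamma,\qquad \E\av{f_1}=\E g .
\]
The third relation and $g'\ge-C$ keep $V$ away from zero. The first three then give $\E g^2=\gamma v/V^2+O(n^{-c})$. In the coordinates $(a,v,V)$,
\[
\F_a=\E[sg]-\lambda r,\qquad 2\F_v=\E g'+\frac\gamma V-\lambda,\qquad 2\F_V=2\F_v+\E g^2-\frac{\gamma v}{V^2}.
\]
All three are therefore $O(n^{-c})$. Finally, $\F_\mu=\E g$ and $\F_\lambda=-\rho/2$. \hfill$\Box$

\subsection*{The Hessian of $F_n$}

From here on the link is $G$, unless stated otherwise. The next proof combines the covariance representation of \citet{HS94} with a leave-one-out comparison of trajectories, a device used for gradient descent by \citet{MWCC20}.

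\begin{lemma}\label{lem:equi}
For every $\epsilon>0$,
\[
\sup_{|\tilde\omega-\omega_*|\le n^{-\epsilon}}\|\nabla^2F_n(\tilde\omega)-\nabla^2F_n(\omega_*)\|\to0\quad\text{in probability.}
\]
\end{lemma}

\noindent{\bf Proof.} The deterministic bounds below hold on the event $\{\Lambda\le C\}$. Objects at $\tilde\omega$ carry a tilde, and those at $\omega_*$ do not. Put $\delta=|\tilde\omega-\omega_*|$. By \eqref{couple}, $\|b_t-\tilde b_t\|$ is $O(\delta)$ in every $L^k$, conditionally on $X$.

The $(j,k)$ entry of $\nabla^2F_n$ is $n\Cov_{\nu_\omega}(f_j,f_k)$, plus $\av{n^{-1}\sum_i\psi_i''}$ when $j=k=1$. The extra term changes by $O(\delta)$. For the covariance, let $\mathcal P_t$ be the semigroup of the diffusion. Then $n\Cov(f_j,f_k)=\int_0^\infty\av{\nabla f_j^\T\nabla \mathcal P_tf_k}\,dt$. Differentiating the flow in its starting point gives
\begin{equation}\label{hs}
n\Cov(f_j,f_k)=\int_0^\infty\E_{\mathcal B}\big[\nabla f_k(b_t)^\T w_t\big]dt,\qquad \frac{dw_t}{dt}=-\nabla^2U(b_t)w_t,\quad w_0=\nabla f_j(b_0).
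\end{equation}
Here $\|w_t\|\le e^{-\lambda t}\|w_0\|$ and $\|\nabla f_j(b)\|\le C(1+\|b\|)$, and $\nabla f_j$ is $C$-Lipschitz in $(b,\mu)$. It therefore suffices to show, for each fixed $T$, that
\begin{equation}\label{goal}
\sup_{\tilde\omega}\ \sup_{0\le t\le T}\E_{\mathcal B}\|w_t-\tilde w_t\|^2\to0\quad\text{in probability.}
\end{equation}
Constants may now depend on $T$.

We have $\nabla^2U=\lambda I-n^{-1}X^\T\mathrm{diag}(\psi_i'')X$. For any $k\in\R^n$,
\begin{equation}\label{diag}
\|n^{-1}X^\T\mathrm{diag}(k)Xw\|\le Cn^{-1/2}\|k\|\,\|Xw\|_\infty .
\end{equation}
Put $\Omega=\sup_{0\le t\le T}\|Xw_t\|_\infty$. Subtract the equations for $w$ and $\tilde w$, and use $\nabla^2\tilde U\succeq0$. This gives
\[
\|w_t-\tilde w_t\|\le C(\delta+\|b_0-\tilde b_0\|)+\int_0^T\big\{\delta\|w_u\|+C(\delta+\|b_u-\tilde b_u\|)\,\Omega\big\}du .
\]
So the left side of \eqref{goal} is at most $Cn^{-\epsilon}+C\,\PP(\Omega>n^{\epsilon/2}\mid X)^{1/2}$. It remains to prove
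\begin{equation}\label{deloc}
\Omega\le\exp\{O_P(\sqrt{\log n})\}.
\end{equation}

Define $w^i$ as in \eqref{hs}, with the $i$th summand deleted from $U$ and $f_1$, and with $b^i$ in place of $b$. The pair $(b^i,w^i)$ is independent of $x_i$. Let $b^0$ be the stationary solution for the potential $\lambda\|b\|^2/2$, and put
\[
\Xi=1+\|b_0^0\|+\int_{-\infty}^Te^{\lambda u/2}\|b_u^0\|\,du=O_P(1).
\]
By \eqref{couple}, $\|b_u^i\|\le\|b_u^0\|+C\Xi e^{-\lambda u/2}$ for all $i$ and all $u\le T$. Consequently
\[
\Xi_i:=\int_{-\infty}^Te^{\lambda u}\|b_u^i\|\,du+\|w_0^i\|+\int_0^T\Big\|\frac{dw^i_t}{dt}\Big\|dt\le C\Xi\qquad\text{for all }i.
\]
Let $S_i$ be the same expression with each norm $\|\cdot\|$ replaced by $|x_i^\T\cdot|$. Given $\mathcal B$ and the other rows, $S_i$ has sub-Gaussian norm at most $C\Xi_i$, by the triangle inequality. This step does not use the event $\{\Lambda\le C\}$. A union bound gives
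\[
S:=1+\max_iS_i=O_P(\sqrt{\log n}).
\]

Let $0\le t\le T$. Then $|x_i^\T w_t^i|\le S$, and \eqref{couple} gives $\|b_t-b^i_t\|\le CS/\sqrt n$. Hence $\|w_0-w_0^i\|\le CS/\sqrt n$. Also, $\nabla^2U(b_t)-\nabla^2U_i(b_t^i)$ is a matrix of the form in \eqref{diag}, with $\|k\|\le C+C\|X(b_t-b_t^i)\|\le CS$. Subtracting the equations for $w$ and $w^i$,
\[
\|w_t-w_t^i\|\le\frac{CS}{\sqrt n}\Big(1+\int_0^t\|Xw_u\|_\infty du\Big).
\]
Since $\|x_i\|\le C\sqrt n$, it follows that
\[
\|Xw_t\|_\infty\le\max_i\big\{|x_i^\T w^i_t|+\|x_i\|\,\|w_t-w_t^i\|\big\}\le CS\Big(1+\int_0^t\|Xw_u\|_\infty du\Big).
\]
Gr\"onwall's inequality gives $\Omega\le CSe^{CS}$, which is \eqref{deloc}. \hfill$\Box$

\medskip
Define
\[
H=\begin{pmatrix}Q_{11}-Q_{12}^2/Q_{22}&Q_{12}/(2Q_{22})\\ Q_{12}/(2Q_{22})&-1/(4Q_{22})\end{pmatrix},\qquad M=\begin{pmatrix}1&2Q_{12}\\0&2Q_{22}\end{pmatrix}.
\]

\begin{lemma}\label{lem:hess}
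For every $\epsilon>0$, $\sup_{|\omega-\omega_*|\le n^{-\epsilon}}\|\nabla^2F_n(\omega)-H\|\to0$ in probability. For large $n$ there is a deterministic $\lambda_n$, with $|\lambda_n-\lambda_*|\le n^{-c/2}$, such that $\E\av{\|b\|^2}=\eta$ at $(\mu_*,\lambda_n)$.
\end{lemma}

\noindent{\bf Proof.} We first show that $\bar\bq(\omega_*)=\bq_*+O(n^{-c})$. Consider the links $G^\tau$, each with its own $\lambda_*$, $\bq_*$ and $\bar\bq=\bar\bq(\omega_*)$. By Lemma \ref{lem:pot} and compactness, there is $\epsilon_0>0$ such that, for all $\tau$ and large $n$,
\[
|\nabla_\bq\F(\bq;\omega_*)|\ge\epsilon_0|\bq-\bq_*|\qquad\text{whenever }|\bq-\bq_*|\le\epsilon_0 .
\]
By Lemma \ref{lem:cavity}, $|\bar\bq-\bq_*|$ is then either larger than $\epsilon_0$ or at most $Cn^{-c}$. For fixed $n$ this distance is continuous in $\tau$, by dominated convergence. At $\tau=0$ the link is constant, so $\nu_{\omega_*}=\N(0,\eta I/m)$ and $\bar\bq=\bq_*=(0,0,\eta)$. Hence the distance is at most $Cn^{-c}$ for every $\tau$, including $\tau=1$.

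Put $\delta=n^{-c/2}$ and fix a unit vector $k\in\R^2$. By Lemma \ref{lem:cavity}, $\bar\bq(\omega_*+\delta k)-\bar\bq(\omega_*)=O(\delta)$, and $\nabla_\bq\F=O(\delta^2)$ at both points. Taylor expansion of $\nabla_\bq\F$ and $\nabla_\omega\F$ about $(\bq_*;\omega_*)$ gives
\begin{equation}\label{fd}
\E\nabla F_n(\omega_*+\delta k)-\E\nabla F_n(\omega_*)=\delta\big(\F_{\omega\omega}-\F_{\omega\bq}\F_{\bq\bq}^{-1}\F_{\bq\omega}\big)k+O(\delta^2).
\end{equation}
To compute this Schur complement, eliminate $(r,q)$ first. By Lemma \ref{lem:pot}, this leaves the quadratic form $\frac12(\mu,\rho)Q(\mu,\rho)^\T-\lambda\rho/2$ in the increments. Eliminating $\rho$ then gives $H$.

The fluctuations of $\nabla F_n$ are $O_P(n^{-1/2})=o_P(\delta)$. So \eqref{fd} shows that the average of $\nabla^2F_n\,k$ over the segment from $\omega_*$ to $\omega_*+\delta k$ is $Hk+o_P(1)$. Lemma \ref{lem:equi} now gives the first claim.

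By \eqref{fd} again, $\E\av{\|b\|^2}=\eta\mp2H_{22}\delta+O(\delta^2)$ at $(\mu_*,\lambda_*\pm\delta)$. Since $H_{22}>0$, the intermediate value theorem gives $\lambda_n$. \hfill$\Box$

\subsection*{Proofs of the main results}

We need tests against distant alternatives. In a cohort study, let $\bar\PP^{\RE}_\theta$ be the random-effects law of the data, whose density is $L_n^{\RE}(\theta)$.

\begin{lemma}\label{lem:test}
For every $\epsilon>0$ there are events $E_n$ and a constant $C$ such that $\bar\PP_{\theta_n}(E_n)\ge1-\epsilon$ and
\[
\bar\PP_\theta(E_n)\le C(1+\sqrt n|\theta-\theta_n|)^{-6}\qquad\text{for all }\theta\in\Theta .
\]
In a cohort study, the same upper bound holds for $\bar\PP^{\RE}_\theta(E_n)$.
\end{lemma}

\noindent{\bf Proof.} Let $n_y$ be the number of subjects with outcome $y$, and let $\bar x_y$ be the mean of their $x_i$. Put $T_y=\|\bar x_y\|^2-m/n_y$, or $T_y=0$ if $n_y=0$, and let $T=(T_0,T_1)$. Define
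\[
J(\theta)=\E[\zeta\, G(\mu+\sqrt\eta\,\zeta)]>0,\qquad \Pi(\theta)=(J^2/p_0^2,\ J^2/p_1^2).
\]
Condition on $\by$ and $\beta$. The component of $\bar x_y$ along $\beta$ is an average of $n_y$ independent sub-Gaussian variables with mean $\pm J/p_y$. The squared norm of the remainder has the law of $\chi^2_{m-1}/n_y$. Hence $\sqrt n\,(T-\Pi(\theta))$ has bounded moments of every order, uniformly on compact sets of $\theta$. In a cohort, the event $\min_yn_y<cn$ has exponentially small probability and is negligible, because $|T_y|\le m+\max_i\|x_i\|^2$. The same moment bounds hold under $\bar\PP_\theta^{\RE}$. There $\|\beta\|^2=\eta+O_*(n^{-1/2})$, and $\|\beta\|^2\in[\eta/2,2\eta]$ except with exponentially small probability.

As a function of $(\mu,\sqrt\eta)$, the pair $(p,J)$ has the positive definite Jacobian $\E[G'(\mu+\sqrt\eta\,\zeta)(1,\zeta)^\T(1,\zeta)]$. So it is strongly monotone on compact rectangles. It is also a smooth function of $\Pi$. Hence $|\Pi(\theta)-\Pi(\theta')|\ge c|\theta-\theta'|$ on $\Theta$. Take $E_n=\{\sqrt n|T-\Pi(\theta_n)|\le R\}$ with $R$ large, and apply Markov's inequality. \hfill$\Box$

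\medskip
The same bounds show that minimizing $|T-\Pi(\theta)|$ over an $n^{-1/2}$-grid in $\Theta$ gives a $\sqrt n$-consistent estimator.

\medskip
\noindent{\bf Proof of Theorem \ref{thm:lan}.}

The functions $L_n$ and $F_n$ depend only on $(\by,K)$, so we may work under the mixture law. In Steps 1--4 we condition on $\by$, with the conventions above. For $t\in\R^2$ put
\[
\ell_n(t)=\frac{(L_ne^{-nA})(\theta_n+t/\sqrt n)}{(L_ne^{-nA})(\theta_n)}.
\]
This is the likelihood ratio of the mixture laws of $X$ given $\by$.

\emph{Step 1: a priori bounds.} Fix the direction $\mathbf v$ of $\beta$. The log-density $\psi_y(\mu+\sqrt\eta\,x^\T\mathbf v)-\log p_y(\theta)$ has a centered score, and its second $\theta$-derivatives are bounded by $C(1+(x^\T\mathbf v)^2)$. So the Kullback--Leibler divergence between the laws of $X$ at $\theta$ and $\theta'$ is at most $Cn|\theta-\theta'|^2$. By convexity the same holds for the mixtures. Thus, for bounded $t,t'$,
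\begin{equation}\label{apriori}
\E|\ell_n(t)-\ell_n(t')|\le C|t-t'|,\qquad \E|\log\ell_n(t)|\le C,\qquad \E[\ell_n(t)\log\ell_n(t)]\le C.
\end{equation}
The first bound is Pinsker's inequality. By Markov's and Jensen's inequalities, $\log\int_{\mathcal J}\ell_n(t_1,t_2)\,dt_2$ is tight for every $t_1$ and every bounded interval $\mathcal J$ of positive length.

\emph{Step 2: two descriptions of one measure.} Let $\omega_n=(\mu_*,\lambda_n)$, where $|\lambda_n-\lambda_*|\le n^{-c/2}$. Put
\[
a_n=\frac{\sqrt n(\lambda_n-\lambda_*)}2,\qquad Z_n=\sqrt n\Big\{\nabla F_n(\omega_n)-\big(\partial_\mu A(\theta_n),\,-\eta/2\big)^\T\Big\}.
\]
For $t_1\in\R$, take $U$ at $(\mu_*+t_1/\sqrt n,\lambda_n)$. Let $\mathfrak m_{t_1}$ be the image of the measure
\[
\exp\{-nU(b)-nF_n(\omega_n)-\sqrt n\,t_1\partial_\mu A(\theta_n)\}\,db
\]
under the map $b\mapsto t_2=\sqrt n(\|b\|^2-\eta)$. Multiplying by $e^{-kt_2/2}$ amounts to shifting $\lambda$ by $k/\sqrt n$. So Lemma \ref{lem:hess} and Taylor's theorem give, locally uniformly in $(t_1,k)$,
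\begin{equation}\label{laplace}
\log\int e^{-kt_2/2}\,\mathfrak m_{t_1}(dt_2)=(t_1,k)Z_n+\tfrac12(t_1,k)H(t_1,k)^\T+o_P(1).
\end{equation}

On the other hand, in polar coordinates the image of $e^{-nU(b)}db$ under $\rho=\|b\|^2$ has density proportional to $L_n(\mu,\rho)\rho^{m/2-1}e^{-n\lambda\rho/2}$. The function $A+\frac\gamma2\log\eta$ has gradient $(\partial_\mu A,\lambda_*/2)$ and Hessian $B$ at $\theta_n$. Hence
\begin{equation}\label{polar}
\mathfrak m_{t_1}(dt_2)=C_n\,\ell_n(t)\exp\big\{-a_nt_2+\tfrac12t^\T Bt+o(1)\big\}\,dt_2 .
\end{equation}
Here $C_n$ is random but does not depend on $t$. The $o(1)$ term is deterministic and locally uniform.

\emph{Step 3: tightness.} First take $\lambda_n$ from Lemma \ref{lem:hess}. Then $Z_{n2}$ has mean zero, so it is tight by Lemma \ref{lem:cavity}. By \eqref{laplace} and the continuity theorem for Laplace transforms, the normalized measure $\mathfrak m_{t_1}/\mathfrak m_{t_1}(\R)$ approaches
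\[
\N(-2Z_{n2}-2H_{12}t_1,\ 4H_{22})
\]
in Kolmogorov distance, in probability. So the logarithm of the mass it gives to any bounded interval of positive length is tight.

Take $t_1=0$, where $\mathfrak m_0(\R)=1$, and compare the masses of $[1,2]$ and $[-2,-1]$ using \eqref{polar}. By Step 1, the absolute value of their log-ratio is at least $2|a_n|-O_P(1)$. Hence $a_n$ is bounded. By Lemma \ref{lem:hess}, replacing $\lambda_n$ by $\lambda_*$ then changes $Z_n$ by $O_P(1)$. So from now on we take $\lambda_n=\lambda_*$ and $a_n=0$, and $Z_{n2}$ is still tight.

Using \eqref{polar} at $t_1=0$ shows that $\log C_n$ is tight. Using it at $t_1=1$ then shows that $\log\mathfrak m_1([1,2])$ is tight, and therefore so is $\log\mathfrak m_1(\R)$. By \eqref{laplace}, $Z_{n1}$ is tight.

\emph{Step 4: inversion.} Put $\Delta_n^c=MZ_n$. A Gaussian integral shows that the measure
\[
C_n'\exp\{t^\T\Delta_n^c+\tfrac12t^\T Qt\}\,dt_2
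\]
satisfies \eqref{laplace} with no error term, where $C_n'$ makes the mass at $t_1=0$ equal to one. Here $\log C_n'$ is tight. So the masses that this measure and $\mathfrak m_{t_1}$ give to $[t_2,t_2+\epsilon]$ differ by $o_P(1)$. Divide by $\epsilon$, let $n\to\infty$, and then let $\epsilon\to0$. By \eqref{polar} and the first bound in \eqref{apriori},
\[
C_n\,\ell_n(t)\,e^{t^\T Bt/2}=C_n'\,e^{t^\T\Delta^c_n+t^\T Qt/2}+o_P(1).
\]
Taking $t=0$ gives $C_n=C_n'+o_P(1)$. Since $B-Q=\I_c$, we conclude that
\begin{equation}\label{clan}
\log\ell_n(t)=t^\T\Delta_n^c-\tfrac12t^\T\I_ct+o_P(1).
\end{equation}
By \eqref{apriori}, this also holds along sequences $t_n\to t$.

Asymptotic normality now follows from a classical argument of Le Cam; see also \citet{Swe80}. The variables $\ell_n(t)$ have mean one, and they are uniformly integrable by \eqref{apriori}. So every weak limit $\Delta$ of $\Delta^c_n$ satisfies $\E e^{t^\T\Delta}=e^{t^\T\I_ct/2}$ for all $t$. Hence $\Delta^c_n\dto\N(0,\I_c)$.

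\emph{Step 5: the two designs.} In a case-control study, $A$ is constant on $\Theta$, every admissible $t$ is a multiple of $d$, and $\I_cd=\I d$. So \eqref{clan} is the claimed expansion, with $\Delta_n=\Delta_n^c$.

In a cohort study, Steps 1--4 apply along every sequence $\by$ whose case fraction tends to $p(\theta_0)$. The case fraction has this limit in probability. So \eqref{clan} holds unconditionally, and $\Delta_n^c$ is asymptotically independent of $\by$. The remaining factor $e^{nA}$ is the Bernoulli likelihood of $\by$. It is locally asymptotically normal, with central sequence $\sqrt n\nabla A(\theta_n)$ and information $\nabla p\nabla p^\T/(p_0p_1)=\I-\I_c$. Take $\Delta_n=\Delta_n^c+\sqrt n\nabla A(\theta_n)$.

Finally, suppose that $t^\T\I t=0$ for an admissible $t\ne0$. Then the likelihood ratio at any fixed multiple of $t$ tends to one in probability. It has mean one, so the corresponding laws merge in total variation. For a large multiple this contradicts Lemma \ref{lem:test}. \hfill$\Box$

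\medskip
\noindent{\bf Proof of Theorem \ref{thm:mle}.}

(a) We follow the scheme of \citet{IH81}. Use the local parameter $t=\sqrt n(\theta-\theta_n)$ in a cohort study, and its second coordinate in a case-control study. It ranges over a rectangle of dimension at most two. Let $\bar\PP_t$ be the corresponding law and $\LL_n(t)=d\bar\PP_t/d\bar\PP_0$.

Under $\bar\PP_t$, the score $\nabla\log\LL_n(t)$ is the conditional expectation of the score in the model where the direction of $\beta$ is observed. The latter is a normalized sum of independent centered variables with bounded moments. By Jensen's inequality, $\bar\E_t|\nabla\log\LL_n(t)|^8\le C$. So for any event $E$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{sob}
\bar\E_0\Big[1_E\big(\LL_n(t)+|\nabla\LL_n^{1/4}(t)|^4\big)\Big]\le C\,\bar\PP_t(E)^{1/2}.
\end{equation}
On a unit cube of dimension at most two, the $W^{1,4}$ norm controls the H\"older-$\frac12$ norm, by Morrey's inequality. Taking $E$ to be the whole space shows that $\LL_n^{1/4}$ is tight in the uniform norm on compact sets. So the expansion in Theorem \ref{thm:lan} is locally uniform in $t$.

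Next take $E=E_n$ from Lemma \ref{lem:test}. Cover the rectangle by unit cubes that lie inside it and have bounded overlap. Summing \eqref{sob} over these cubes gives, for large $R$,
\[
\bar\E_0\Big[1_{E_n}\sup_{|t|\ge R}\LL_n(t)\Big]\le C\int_{|t|\ge R-2}(1+|t|)^{-3}dt\le C/R .
\]
Since $\LL_n(0)=1$, the maximizer is tight. It therefore differs by $o_P(1)$ from the maximizer of the strictly concave quadratic in Theorem \ref{thm:lan}. This gives $\sqrt n(\hat\theta-\theta_n)=\Gamma\Delta_n+o_P(1)$. We have $\Gamma\Delta_n\dto\N(0,\Gamma)$, and the delta method completes (a).

(b) For each $\theta$, the supremum of the risk over $\bu$ with $\bu^\T\Sigma\bu=\eta$ is at least the risk under $\bar\PP_\theta$. By Theorem \ref{thm:lan}, the family $\bar\PP_\theta$ is locally asymptotically normal at $\theta_0$, with nonsingular information. The H\'ajek--Le Cam theorem \citep[Theorem 3.11.5]{VW96} states that, in such a family, the local asymptotic minimax risk for a differentiable functional is at least the expected loss under the centered normal law with the Cram\'er--Rao variance. For $h^2$ that variance is $\sigma_{\rm eff}^2$. Part (a) holds along every sequence with $\theta_n\to\theta_0$, so $\hat h^2$ attains the bound for bounded continuous $w$. \hfill$\Box$

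\medskip
\noindent{\bf Proof of Theorem \ref{thm:re}.}

We have $L_n^{\RE}(\mu,\eta)=\E L_n(\mu,\eta\chi_m^2/m)$, where the expectation is over $\chi^2_m$. Write $\theta_n=(\mu_n,\eta_n)$. Then
\[
\LL^{\RE}_n(t):=\frac{L_n^{\RE}(\theta_n+t/\sqrt n)}{L_n(\theta_n)}=\E_{\varsigma_n}\LL_n(t+\varsigma_ne_2),\qquad
\varsigma_n=\Big(\eta_n+\frac{t_2}{\sqrt n}\Big)\sqrt n\Big(\frac{\chi^2_m}m-1\Big).
\]
The variable $\varsigma_n$ converges in law to $\varsigma\sim\N(0,2\eta_0^2/\gamma)$. Since $\LL_n$ has mean one at every point, the contribution of $|\varsigma_n|>R$ has mean $\PP(|\varsigma_n|>R)$. For $|\varsigma_n|\le R$, use the locally uniform expansion of $\LL_n$. With $t_*=\I^{-1}\Delta_n$, this gives
\[
\LL_n^{\RE}(t)=e^{t_*^\T\I t_*/2}\ \E_\varsigma\exp\big\{-\tfrac12(t-t_*+\varsigma e_2)^\T\I(t-t_*+\varsigma e_2)\big\}+o_P(1).
\]
The leading term is proportional to a nondegenerate normal density in $t$, centered at $t_*$.

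Under $\bar\PP^{\RE}_\theta$, the local score is the conditional expectation of
\[
n^{-1/2}\Big(\sum_i\psi'_{y_i}(\mu+x_i^\T\beta),\ \frac{m(\|\beta\|^2-\eta)}{2\eta^2}\Big),
\]
which has bounded eighth moment. So \eqref{sob} holds with $\LL_n^{\RE}$ and $\bar\PP_t^{\RE}$ in place of $\LL_n$ and $\bar\PP_t$. Also, $\LL_n^{\RE}(0)$ is bounded away from zero in probability. The argument for Theorem \ref{thm:mle}(a) now gives $\sqrt n(\hat\theta^{\RE}-\theta_n)=t_*+o_P(1)$. This is the first claim.

For random effects, condition on $\bu$. Since $\bu^\T\Sigma\bu\to\eta_0$ in probability, the conditional law of $\sqrt n\{\hat\theta^{\RE}-(\mu_0,\bu^\T\Sigma\bu)\}$ converges in probability to $\N(0,\I^{-1})$. It is therefore asymptotically independent of $\sqrt n(\bu^\T\Sigma\bu-\eta_0)$, whose limit is $\N(0,2\eta_0^2/\gamma)$. \hfill$\Box$

\medskip
\noindent{\bf Proof of Proposition \ref{prop:onestep}.}

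Define
\[
R_n(\theta)=\nabla F_n(\mu,\lambda(\theta))-(\partial_\mu A(\theta),\,-\eta/2)^\T,
\]
so that $\Delta_n^c=\sqrt n\,MR_n(\theta_n)$. Given the data, each summand in \eqref{onestep} has mean $\nabla A(\tilde\theta)+MR_n(\tilde\theta)$, with $M$ evaluated at $\tilde\theta$. Its conditional variance is $O_P(1/n)$, by the Poincar\'e inequality. So the Monte Carlo error is $o_P(n^{-1/2})$.

By Lemma \ref{lem:hess}, uniformly for bounded $t$,
\[
\sqrt n\{R_n(\theta_n+t/\sqrt n)-R_n(\theta_n)\}=H\begin{pmatrix}t_1\\2(Bt)_2\end{pmatrix}-\begin{pmatrix}(Bt)_1\\-t_2/2\end{pmatrix}+o_P(1).
\]
The rows of $MH$ are $(Q_{11},0)$ and $(Q_{12},-1/2)$. So multiplying the leading term by $M$ gives $(Q-B)t=-\I_ct$. Put $\tilde t=\sqrt n(\tilde\theta-\theta_n)=O_P(1)$. The plug-in matrices are consistent by Lemma \ref{lem:fp}, and hence
\[
\sqrt n\,MR_n(\tilde\theta)=\Delta_n^c-\I_c\tilde t+o_P(1).
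\]
In a cohort study, $\sqrt n\nabla A(\tilde\theta)=\sqrt n\nabla A(\theta_n)-(\I-\I_c)\tilde t+o_P(1)$. In a case-control study, $\Gamma\nabla A=0$ exactly at $\tilde\theta$, and $\tilde t=\tilde t_2d+o_P(1)$. In both designs, therefore,
\[
\sqrt n(\check\theta-\theta_n)=\tilde t+\Gamma(\Delta_n-\I\tilde t)+o_P(1)=\Gamma\Delta_n+o_P(1).
\]
Compare with Theorem \ref{thm:mle}(a). \hfill$\Box$

\medskip
\noindent{\bf Proof of Proposition \ref{prop:moment}.}

The vectors $(2y_i-1)x_i$ are independent, with second moment matrix $I$. Their common mean has squared norm $k=2h^2/\pi$. So $\hat h_{\rm M}^2$ is unbiased. Hoeffding's decomposition gives $n\Var(\hat h^2_{\rm M})\to\frac{\pi^2}4\{4k(1-k)+2\gamma\}$, as claimed.

For $\mu=0$, the symmetry $(Y,W)\mapsto(1-Y,-W)$ makes $\I$ diagonal. Put $j=\Es g^2$. It is continuous and positive for $q\in[0,\eta]$, so \eqref{fp} forces $V\to0$ as $\gamma\to0$. Equation \eqref{fp} also gives
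\[
\frac{j^2}{2\gamma}=\frac j{2V}-\frac j{2\eta},\qquad \kappa=\frac{2j}V+k_0,\qquad k_0=\frac jq+\Es[g^2g'-g'^2].
\]
Hence $\alpha_2^2/\kappa=j/(2V)+\Es[g\dot g]-k_0/4+O(V)$. Write $g''=\partial_w^3\Psi$, so that $\dot g=g''/2+gg'$. Then
\[
\I_{22}\to\frac j{4\eta}+\frac14\Es\big[2g'^2+2gg''+5g^2g'+g^4\big],
\]
evaluated at $V=0$, where $g=\psi_Y'(W)$. The bracket equals $(G_Yg^2)''/G_Y$. Two Gaussian integrations by parts show that the limit is
\[
\frac{\Es[W^2g^2]}{4\eta^2}=\frac1{4\eta}\,\E\Big[\zeta^2\,\frac{G'^2}{G(1-G)}(\sqrt\eta\,\zeta)\Big].
\]
This has order $\eta^{-5/2}$ as $\eta\to\infty$. So $\lim_{\gamma\to0}\sigma^2_{\rm eff}$ has order $\eta^{-3/2}\asymp(1-h^2)^{3/2}$. The variance of the moment estimator tends to $2\pi-4>0$ in the same limit. \hfill$\Box$

\end{document}
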